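# POLYNOMIAL TIME GLOBAL OPTIMIZATION OF GENERALIZED MULTIPLICATIVE PROBLEMS WITH MANY CONCAVE QUADRATIC FACTORS AND FEW CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a nondecreasing polynomial of a fixed number of criteria, each of which is a product of arbitrarily many affine or concave quadratic factors. Suppose that the feasible set is given by a ball and a fixed number of convex quadratic constraints, that the factors are nonnegative on it, and that a strictly feasible point is known. We prove that a globally ε-optimal solution can then be found in time polynomial in the input length and in log(1/ε). More generally, the criteria may be determinants of positive semidefinite affine matrix functions, and it suffices that the quadratic constraints and the semidefiniteness conditions of any two criteria describe the feasible set. When the criteria are strictly log-concave, the method also optimizes an arbitrary polynomial over the efficient set, up to ε in value and in distance. Examples show that relaxing the main assumptions leads to NP-hard problems.

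*Mathematics Subject Classification.* Primary: 90C26; Secondary: 90C29, 90C60.

*Key words and phrases.* Global optimization, generalized multiplicative problem, efficient set, polynomial time algorithm, analytic center.

## 1. Introduction

We study the bit complexity of the problem

$$\max\ \Phi(x)=\varphi(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X. \tag{GP}$$

Here $p\ge2$, and $\varphi$ is a polynomial that is nondecreasing in each variable on $\mathbb R^p_+$. The criteria are $f_j(x)=\det A_j(x)$, where $A_j(x)=A_j^0+\mathcal A_jx$ is a symmetric matrix of order $m_j$ depending affinely on $x\in\mathbb R^n$. The feasible set is

$$X=\{x\in C\mid A_j(x)\succeq0,\ j=1,\dots,p\},\qquad C=\{x\mid q_s(x)\ge0,\ s=1,\dots,r\},$$

where the $q_s$ are concave quadratic functions and $q_1(x)=R^2-\|x\|^2$ for a positive integer $R$. Affine functions count as quadratic.

All data are rational, and exponents are written in unary. The input includes a rational point $x^\circ$ that is *strictly feasible*, meaning that all $q_s(x^\circ)>0$ and all $A_j(x^\circ)\succ0$. Let $L$ be the input length, $m=\sum_jm_j$ and $f=(f_1,\dots,f_p)$. We assume that any two criteria determine the feasible set:

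$$x\in C,\quad A_i(x)\succeq0,\quad A_j(x)\succeq0\ \text{ for some } i\ne j\quad\Longrightarrow\quad x\in X. \tag{H}$$

This condition holds whenever $p=2$, and whenever $X=C$.

**Theorem 1.** *Fix $p$ and $r$. Given an instance of (GP) satisfying (H), and given $0<\varepsilon<1$, the following can be computed deterministically in time polynomial in $L$ and $\log(1/\varepsilon)$:*

i) *a list of rational maps into $\mathbb R^n$, each in at most $p(p+r)$ variables, such that for every $z\in X$ one of the maps takes a strictly feasible value $x$ with $f(x)\ge(1-\varepsilon)f(z)$;*

ii) *a rational point $\hat x\in X$ with $\Phi(\hat x)\ge\max_X\Phi-\varepsilon$.*

The main application is the generalized concave multiplicative problem

$$\max\ g_0(x)+\sum_{j=1}^{p-1}\ \prod_{i=1}^{k_j}g_{ji}(x)\quad\text{s.t. }x\in X, \tag{GCMP}$$

with concave quadratic functions $g_0$ and $g_{ji}$. Any such function can be written as $g(x)=\ell(x)-\sum_ia_iv_i(x)^2$, with rational $a_i>0$, affine $\ell$ and linear $v=(v_i)$. The matrix

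$$\begin{pmatrix}\ell(x)&v(x)^T\\ v(x)&\operatorname{diag}(1/a_i)\end{pmatrix}\oplus\Big(\prod_ia_i\Big) \tag{1}$$

has determinant $g(x)$, and it is positive semidefinite exactly when $g(x)\ge0$. Products correspond to direct sums. Adding a constant makes $g_0$ positive on $C$. Theorem 1 therefore gives the following result.

**Corollary 1.** *Fix $p$ and $r$, and let a rational point be given at which all $q_s$ and all factors are positive. Problem (GCMP) with concave quadratic data can be solved to additive error $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$, with no bound on $n$ or on the $k_j$, in each of these cases:*

a) *$X=C$, and the factors are nonnegative on $X$;*

b) *there is one product, and $X$ is the part of $C$ on which all its factors are nonnegative;*

c) *$X$ is a polytope on which the factors are nonnegative, and the slack of every facet is a factor of every product.*

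Global methods for sums of products of two concave factors appear in [1, 4]. Our starting point is the paper of Thang and Kim [22]. They replace a product of $k$ positive concave factors by its geometric mean, which turns the problem with one product into a search along a planar efficient curve for every $k$. They give a branch and bound method for general concave data, without a complexity bound. Their reduction raises the question whether a whole product also counts as one function for polynomial time solvability. Theorem 1 answers this affirmatively under its hypotheses.

Two kinds of complexity result were available. Approximation schemes for a fixed number of criteria [15, 20] allow general polyhedral constraints, but their cost is a power of $1/\varepsilon$. A power is unavoidable when the efficient set is approximated by points or segments; see [7].

Dependence on $\log(1/\varepsilon)$ is achieved by the theory of few quadratics, due to Barvinok [2], Grigoriev and Pasechnik [10] and Bienstock [5]. This is the closest earlier work. It needs no concavity, but its exponent grows with the number of quadratics, and in (GCMP) every factor counts. Theorem 1 shows that, in the concave monotone setting, each of the few quadratics in the objective may be replaced by a product or determinant of unbounded degree. We know of no earlier polynomial bound in $L$ and $\log(1/\varepsilon)$, even for a sum of two products of positive affine functions over a ball.

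Exact elimination is unsuitable for this purpose. The efficient curve of a linear function and a product of affine slacks is the central path of a linear program, whose algebraic degree is in general exponential [8]. Polynomial approximation of analytic solution paths is used by Dong, Grigas and Gupta [9]. Their bounds for analytic paths concern one parameter, and depend on a condition number and on the region of analyticity. We need several parameters, and weights whose ratios are exponentially large.

Our proof adds the criteria one at a time, in order of decreasing weight. After rescaling, the correction caused by the new criterion solves a quadratic system whose conditioning is independent of the weights. The coefficients of this system are numerous, but they are bounded rational functions of a fixed number of parameters. They therefore meet only polynomially many cells of a grid, and one power series per cell gives the correction to high precision.

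Section 2 reduces (GP) to the approximation of weighted centers. Section 3 develops the basic operations, and Section 4 assembles them into the algorithm. Section 5 treats optimization over the efficient set. Section 6 contains the hardness examples, including the known case of a general polytope, which Theorem 1 does not cover.

## 2. Reformulation by weighted centers

Throughout, $p$ and $r$ are fixed. The word "poly" denotes a polynomial in $L$ and in the precision parameters in use. It can be fixed in advance and may change from line to line. On $C$, the norms of $A_j$, $q_s$, $\Phi$ and their derivatives are at most $2^{\rm poly}$. Also $q_s(x^\circ)\ge2^{-\rm poly}$ and $A_j(x^\circ)\succeq2^{-\rm poly}I$.

Matrices carry the trace inner product. Where $A_j(x)\succ0$, put $h_j(x)=\log f_j(x)$. This function is concave, and $\nabla h_j(x)=\mathcal A_j^*(A_j(x)^{-1})$.

A *chart* is a rational map from $\mathbb R^d$ to $\mathbb R^n$, stored as densely encoded integer polynomials with a common denominator. The number $d$ will always be bounded in terms of $p$ and $r$. Sums and products of such functions, and determinants and inverses of matrices of them, are then computable in polynomial time by interpolation.

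We use two standard tools. The first follows from cylindrical algebraic decomposition [6], [3, Chapter 11].

**Proposition 1.** *Fix $d$. Given nonzero polynomials $P_1,\dots,P_u\in\mathbb Q[\theta_1,\dots,\theta_d]$ in dense encoding, one can compute in polynomial time a finite set of rational points that meets every connected component of $\{P_1\cdots P_u\ne0\}$.*

In particular, a system of strict inequalities between rational functions of $d$ variables can be decided in polynomial time, and a rational solution can be found if the system is solvable.

**Proposition 2.** *Let $F=q+\sum_jv_j\log\det B_j$ have rational data, where $q$ is concave quadratic, $v_j>0$, and the $B_j$ are symmetric affine matrix functions. Suppose we are given a rational $z^\circ$ with all $B_j(z^\circ)\succ0$, and a rational $\mu>0$ such that $F$ is $\mu$-strongly concave where all $B_j\succ0$. Then the maximizer $\hat z$ on this domain satisfies $B_j(\hat z)\succeq2^{-P}I$, with $P$ polynomial in the size of these data. It can be computed within $2^{-N}$ in time polynomial in that size and $N$.*

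*Proof.* Strong concavity gives $\|\hat z-z^\circ\|\le\|\nabla F(z^\circ)\|/\mu$. The equation $\langle\nabla F(\hat z),z^\circ-\hat z\rangle=0$ then bounds $\sum_jv_j\operatorname{tr}(B_j(\hat z)^{-1}B_j(z^\circ))$ by a number of polynomial bit length. Hence $B_j(\hat z)\succeq\beta B_j(z^\circ)$ for a known $\beta\in(0,1/2]$ of polynomial bit length.

These inequalities and a large ball define a convex body containing $\hat z$. Its inner and outer radii about $z^\circ$, and the Lipschitz constant of $F$ on it, have bounds of polynomial bit length. The ellipsoid method [11] finds a point of the body whose value is within $\mu4^{-N}/2$ of the maximum. Such a point is within $2^{-N}$ of $\hat z$. ∎

Let $J\subseteq\{1,\dots,p\}$ with $|J|\ge2$, and let $N$ be a positive integer. We call $x$ a *$(J,N)$-center*, with multipliers $w\in\mathbb R^J$ and $\lambda\in\mathbb R^r$, if

$$q_s(x)>0\ \ (s\le r),\qquad A_j(x)\succeq2^{-N}I\ \ (j\in J), \tag{2}$$

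$$\sum_{j\in J}w_j\nabla h_j(x)+\sum_{s}\lambda_s\nabla q_s(x)=0, \tag{3}$$

$$\min_jw_j=1,\qquad\max_jw_j\le4^N,\qquad0<\lambda_sq_s(x)\le1,\qquad\lambda_1\ge4^{-N}. \tag{4}$$

A center remains a center when $N$ is increased. Write $J_0=\{1,\dots,p\}$. The next proposition uses the classical method of centers.

**Proposition 3.** *For each integer $b\ge1$ one can compute $N={\rm poly}(L,b)$ with the following property. For every $z\in X$ there is a $(J_0,N)$-center $x$ such that*

$$f(x)\ge(1-2^{-b})f(z),\qquad\sum_s\lambda_sq_s(x)\le2^{-b},\qquad q_s(x)\ge2^{-N}\ \ (s\le r).$$

*Proof.* Put $\sigma=2^{-b}/(m+1)$ and $z'=(1-\sigma)z+\sigma x^\circ$. Then $q_s(z')\ge\sigma q_s(x^\circ)$, and $A_j(z')$ dominates both $(1-\sigma)A_j(z)$ and $\sigma A_j(x^\circ)$.

The concave functions $\chi_j=h_j-h_j(z')+\sigma$ are bounded above on their domains in $C$ by a number $\bar\chi={\rm poly}\ge1$ independent of $z$. Put $\mu=2^{-b}/(r\bar\chi)$, and let $x$ maximize

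$$\sum_j\log\chi_j+\mu\sum_s\log q_s.$$

The maximizer exists because the domain is bounded, contains $z'$, and the function tends to $-\infty$ at its boundary.

Equation (3) holds with $w_j=1/\chi_j(x)$ and $\lambda_s=\mu/q_s(x)$. Taking its inner product with $z'-x$ and using concavity gives

$$\sigma\sum_jw_j+\sum_s\lambda_sq_s(z')\le p+r\mu\le p+1.$$

Thus $1/\bar\chi\le w_j\le(p+1)/\sigma$ and $q_s(x)=\mu/\lambda_s\ge2^{-\rm poly}$. Also $\lambda_1\ge\mu/R^2$. After division of all multipliers by $\min_jw_j$, we obtain (4) and $\sum_s\lambda_sq_s(x)\le r\mu\bar\chi=2^{-b}$.

Since $\chi_j(x)>0$,

$$f_j(x)\ge e^{-\sigma}f_j(z')\ge(1-\sigma)^{m_j+1}f_j(z)\ge(1-2^{-b})f_j(z).$$

The first inequality also gives $\det A_j(x)\ge2^{-\rm poly}$. Together with $\|A_j(x)\|\le2^{\rm poly}$, this proves (2). ∎

It remains to approximate all centers by a short list of charts.

## 3. Basic operations

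### 3.1. Finding an adjacent point

Let $x$ be a $(J,N)$-center with weights $w$, and let $k\ge1$. A point $y$ is *$k$-adjacent* to $x$ if, for each $j\in J$, we have $A_j(y)\succ0$ and every eigenvalue $\rho$ of $A_j(y)^{-1}A_j(x)$ satisfies

$$\rho\ge1/k,\qquad|\rho-1|\le k/\sqrt{w_j}. \tag{5}$$

In particular,

$$A_j(x)/(k+1)\preceq A_j(y)\preceq kA_j(x). \tag{6}$$

From now on, put $\nu=2(m+r)$ and $\kappa=4\nu+2$.

The following estimate adapts the usual inequalities for analytic centers [18]. It is the only place where (H) is used.

**Proposition 4.** *Assume (H). Let $x$ be a $(J,N)$-center, and let $l\in J$ have $w_l=1$. Let $y$ maximize*

$$\sum_{j\in J\setminus\{l\}}w_jh_j+u\,h_l+t\sum_s\log q_s \tag{7}$$

*on its domain, where either*

a) *$|J|=2$ and $1/2<u=t\le1$, or*

b) *$|J|\ge3$, $t=1$ and $u=0$, so that the term $h_l$ is omitted.*

*Then $y$ is $(\kappa/2)$-adjacent to $x$.*

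*Proof.* The maximizer exists, since the domain is bounded and (7) tends to $-\infty$ at its boundary. In case b), the domain is an open subset of $X$ by (H). Hence $y$ is a convex combination of $x^\circ$, with positive weight, and a point of $X$. So $A_l(y)\succ0$ in both cases.

Put $d=x-y$ and $\alpha_s=\langle\nabla q_s(y),d\rangle/q_s(y)$. Let $\rho_{ji}$ be the eigenvalues of $A_j(y)^{-1}A_j(x)$. Then

$$\langle\nabla h_j(y),d\rangle=\sum_i(\rho_{ji}-1),\qquad\langle\nabla h_j(x),d\rangle=\sum_i(1-1/\rho_{ji}).$$

Concavity gives $1+\alpha_s\ge q_s(x)/q_s(y)>0$ and $\lambda_s\langle\nabla q_s(x),d\rangle\le\lambda_sq_s(x)\le1$.

Subtract (3) from the stationarity equation of $y$, and take the inner product with $d$. The result is

$$\sum_{j\in J\setminus\{l\}}w_j\sum_i\frac{(\rho_{ji}-1)^2}{\rho_{ji}}+\sum_i\Big(u\rho_{li}+\frac1{\rho_{li}}\Big)+t\sum_s(1+\alpha_s)\le(1+u)m_l+(1+t)r\le\nu. \tag{8}$$

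Every term on the left is nonnegative. For $j\ne l$ we obtain $\rho_{ji}+1/\rho_{ji}\le\nu+2$, and then $(\rho_{ji}-1)^2\le\nu(\nu+2)/w_j$. This proves (5) for these $j$ with $k=2\nu+1=\kappa/2$. We also obtain $\rho_{li}\ge1/\nu$.

It remains to show that $\rho_{li}\le2\nu+1$. In case a) this follows from (8), because $u>1/2$.

In case b), consider the reflected point $z=y-d/(2\nu)$. For $j\in J$, the condition $A_j(z)\succeq0$ is equivalent to $\max_i\rho_{ji}\le2\nu+1$. It therefore holds for all $j\in J\setminus\{l\}$. Next write

$$q_s(y+\tau d)=q_s(y)(1+\tau\alpha_s-\tau^2\beta_s),\qquad\beta_s\ge0.$$

Taking $\tau=1$ and using (8) gives $\beta_s\le1+\alpha_s\le\nu$. Hence $q_s(z)/q_s(y)\ge1-\frac12-\frac1{4\nu}>0$. Since $|J\setminus\{l\}|\ge2$, condition (H) gives $z\in X$. Thus $A_l(z)\succeq0$, which is the required bound. ∎

**Remark 1.** One can compute $N'=2N+{\rm poly}(L)$ with the following two properties.

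First, every point $\tilde y$ within $2^{-N'}$ of the point $y$ in Proposition 4 is $\kappa$-adjacent to $x$. Indeed, (2) and (6) allow us to ensure that

$$(1-\gamma)A_j(y)\preceq A_j(\tilde y)\preceq(1+\gamma)A_j(y),\qquad\gamma=2^{-N}/4.$$

Each ordered eigenvalue $\rho$ then changes by a factor between $1/(1+\gamma)$ and $1/(1-\gamma)$. It stays at least $1/\kappa$, and it moves by at most $2\gamma\rho\le2^{-N}\kappa/2\le\kappa/(2\sqrt{w_j})$.

Second, in case b) the point $y$ is a $(J\setminus\{l\},N')$-center. Its multipliers are $w_j/w'$ and $1/(w'q_s(y))$, where $w'=\min_{j\in J\setminus\{l\}}w_j\in[1,4^N]$. Conditions (2) and (4) follow from (6) and $q_1\le R^2$.

### 3.2. A well conditioned quadratic system

Fix $J$, $N$ and a chart $y=y(\theta')$. Introduce the parameter vector $\theta=(\theta',\omega,\lambda)$, with $\omega\in\mathbb R^J$ and $\lambda\in\mathbb R^r$.

Call $\theta$ *admissible* if $y(\theta')$ is defined, $Y_j:=A_j(y(\theta'))\succ0$ for $j\in J$, and all $\omega_j$ and $\lambda_s$ are positive. For such $\theta$, the function

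$$\mathcal L_\theta=\sum_{j\in J}\omega_j^2h_j+\sum_s\lambda_sq_s$$

is $2\lambda_1$-strongly concave on $\Omega=\{z\mid A_j(z)\succ0,\ j\in J\}$. Let $x(\theta)$ be its maximizer there.

Call $\theta$ *good* if $(\omega_j^2)$ and $\lambda$ are the multipliers of a $(J,N)$-center $x$, and $y(\theta')$ is $\kappa$-adjacent to $x$. A good $\theta$ is admissible, and $x(\theta)=x$.

We first normalize $Y_j$ by a rational formula. By (2) and (6), we can compute an integer $N_1={\rm poly}$ such that the spectrum of $Y_j$ lies in $[4^{-N_1},4^{N_1}]$ at every good $\theta$. Using geometrically spaced poles in the spirit of Newman [19], set

$$T_j=\sum_{i=-N_1}^{N_1}2^i(4^iI+Y_j)^{-1},\qquad\Gamma_j=T_jY_jT_j.$$

An eigenvalue $\tau$ of $Y_j$ gives the eigenvalue $\big(\sum_i(a_i+1/a_i)^{-1}\big)^2$ of $\Gamma_j$, where $a_i=2^i/\sqrt\tau$. The sum is at most $\sum_i\min(a_i,1/a_i)\le4$. At a good $\theta$, some $a_i$ lies in $[1,2)$, so the sum is at least $2/5$. Therefore

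$$I/7\preceq\Gamma_j\preceq16I\quad\text{at every good }\theta. \tag{9}$$

Let $\mathbb M$ be the space of block diagonal matrices, not necessarily symmetric, with blocks of orders $m_j$, $j\in J$. Put $\Gamma=\bigoplus_j\Gamma_j$ and $\eta=\bigoplus_j\omega_j^{-1}I$. The matrix $\eta$ commutes with every element of $\mathbb M$. Define $V:\mathbb R^n\to\mathbb M$ by

$$Vd=\bigoplus_j\omega_jT_j(\mathcal A_jd)T_j,$$

and set

$$H=-\sum_s\lambda_s\nabla^2q_s,\qquad M=H+V^*V,\qquad g=\nabla\mathcal L_\theta(y),$$

$$c=VM^{-1}g,\qquad G=VM^{-1}V^*.$$

At an admissible $\theta$ we have $M\succeq2\lambda_1I$ and $M\succeq V^*V$. Hence

$$0\preceq G\preceq I,\qquad\|M^{-1}V^*\|\le(2\lambda_1)^{-1/2}, \tag{10}$$

where the last norm is the operator norm.

The data $D(\theta)=(c,G,\Gamma,\eta)$ are rational functions of $\theta$. We regard $D$ as a point of a Euclidean space, with $\eta$ represented by its $|J|$ scalars. For unknowns $U=(Z,\Psi)\in\mathbb M^2$, consider the quadratic system

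$$E(U;D):=\big(Z-c-G(Z-\Psi),\ \ \Gamma\Psi(\Gamma+\eta Z)-Z\big)=0. \tag{11}$$

We recover a point of $\mathbb R^n$ from $U$ by

$$\mathcal R_\theta(U)=y+M^{-1}\big(g+V^*(Z-\Psi)\big).$$

**Proposition 5.** *Let $\theta$ be admissible. In every solution of (11) with $D=D(\theta)$, the matrix $Z$ is symmetric. Exactly one solution $U(\theta)$ has $\Gamma+\eta Z\succ0$. It is given by*

$$Z=V(x(\theta)-y),\qquad\Psi=\Gamma^{-1}Z(\Gamma+\eta Z)^{-1}, \tag{12}$$

*and $\mathcal R_\theta(U(\theta))=x(\theta)$.*

*Proof.* The first equation of (11) places $Z$ in the range of $V$, so $Z$ is symmetric.

For $z\in\mathbb R^n$ put $Z_z=V(z-y)$. The blocks of $\Gamma+\eta Z_z$ are $T_jA_j(z)T_j$. Thus this matrix is positive definite exactly when $z\in\Omega$. For such $z$ put

$$\Psi_z=\Gamma^{-1}Z_z(\Gamma+\eta Z_z)^{-1}=\eta^{-1}\big(\Gamma^{-1}-(\Gamma+\eta Z_z)^{-1}\big).$$

Then $V^*\Psi_z=\sum_j\omega_j^2\mathcal A_j^*(Y_j^{-1}-A_j(z)^{-1})$, and so

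$$\nabla\mathcal L_\theta(z)=g-H(z-y)-V^*\Psi_z=M\big(\mathcal R_\theta(Z_z,\Psi_z)-z\big). \tag{13}$$

For $z=x(\theta)$ this gives $z=\mathcal R_\theta(Z_z,\Psi_z)$. Subtracting $y$ and applying $V$ yields the first equation of (11). The second holds by the definition of $\Psi_z$.

Conversely, let $U$ solve (11) with $\Gamma+\eta Z\succ0$, and put $z=\mathcal R_\theta(U)$. The first equation gives $Z=Z_z$, so $z\in\Omega$. The second gives $\Psi=\Psi_z$. By (13), $z=x(\theta)$. ∎

Write $E'$ for the derivative of $E$ in $U$. At a pair $(U,D)$ where $E'$ is invertible, define

$$\xi=-(E')^{-1}E(U;D),\qquad Q(u,u')=-(E')^{-1}\big(0,\ \eta\,\Gamma u_\Psi u'_Z\big),$$

where $u=(u_Z,u_\Psi)$. The equation $E(U+u;D)=0$ is then equivalent to $u=\xi+Q(u,u)$. Its formal solution is $\sum_{t\ge1}u_t$, with

$$u_1=\xi,\qquad u_t=\sum_{a=1}^{t-1}Q(u_a,u_{t-a}). \tag{14}$$

The next proposition controls this series independently of $N$ and of the weights.

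**Proposition 6.** *There is a positive integer $K$, given by a fixed polynomial in $m+r$, with the following property. Let $\theta^*$ be good, $D^*=D(\theta^*)$ and $U^*=U(\theta^*)$. Then $\|D^*\|\le K$. Moreover, if*

$$\sigma:=\|U-U^*\|+\|D-D^*\|\le\sigma_0:=1/(8K^2),$$

*then at $(U,D)$:*

i) *the matrix $\Gamma+\eta Z$ is positive definite, provided it is symmetric;*

ii) *$E'$ is invertible, $\|u_t\|\le2^{1-t}K\sigma$, and $u=\sum_tu_t$ is the unique solution of $E(U+u;D)=0$ with $\|u\|\le1/(4K)$.*

*Proof.* Call a quantity *moderate* if its norm is bounded by a fixed polynomial in $m+r$. We first work at $(U^*,D^*)$. By (5) and (9),

$$-\kappa\Gamma\preceq Z\preceq\kappa\Gamma,\qquad\frac1{32\kappa}I\preceq\Gamma+\eta Z\preceq32\kappa I.$$

Put $W=(\Gamma+\eta Z)^{-1}$. Then $\Gamma$, $\Gamma^{-1}$, $Z$, $W$ and $\Psi=\Gamma^{-1}ZW$ are moderate. So is $G$ by (10), and so is $\eta$ because $\omega_j\ge1$. Finally, $c=Z-G(Z-\Psi)$ is moderate.

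We next bound $(E')^{-1}$. Since $\eta\Gamma\Psi-I=-\Gamma W$,

$$E'u=\big(u_Z-G(u_Z-u_\Psi),\ \ \Gamma(u_\Psi-Wu_ZW)W^{-1}\big).$$

The operator $\mathcal J:S\mapsto WSW$ on $\mathbb M$ is self-adjoint, with spectrum in $[1/a,a]$ for $a=(32\kappa)^2$. The equation $E'u=(v_1,v_2)$ is equivalent to

$$u_\Psi=\mathcal Ju_Z+\Gamma^{-1}v_2W,\qquad u_Z-v=G(I-\mathcal J)u_Z,$$

where $v=v_1-G(\Gamma^{-1}v_2W)$. As $G^2\preceq G$, we have

$$\|u_Z-v\|^2\le\langle u_Z-\mathcal Ju_Z,\ u_Z-v\rangle.$$

This rearranges to $\langle\mathcal Ju_Z-v,u_Z-v\rangle\le0$. Consequently

$$a^{-1}\|u_Z\|^2\le\langle\mathcal Ju_Z,u_Z\rangle\le(a+1)\|u_Z\|\,\|v\|.$$

Thus $E'$ is injective, hence invertible, and its inverse is moderate.

The map $E$ is polynomial of degree four in $(U,D)$. Its first and second derivatives are therefore moderate on the unit ball about $(U^*,D^*)$. For a sufficiently large moderate $K$, the condition $\sigma\le1/K$ now implies i), the invertibility of $E'$, and the bounds $\|\xi\|\le K\sigma$ and $\|Q\|\le K$.

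The number of terms obtained by expanding $u_t$ in (14) is a Catalan number, at most $4^{t-1}$. For $\sigma\le\sigma_0$ this gives

$$\|u_t\|\le(4K^2\sigma)^{t-1}K\sigma\le2^{1-t}K\sigma.$$

The series converges absolutely, solves $u=\xi+Q(u,u)$, and has norm at most $2K\sigma\le1/(4K)$. Two solutions $u,u'$ of norm at most $1/(4K)$ satisfy

$$\|u-u'\|\le K(\|u\|+\|u'\|)\|u-u'\|\le\tfrac12\|u-u'\|,$$

so they coincide. ∎

### 3.3. Lifting a chart

To use (14), we need a starting point within $\sigma_0$ of $U^*$. A grid in the space of $U$ would have exponentially many points. We instead enumerate the grid cells reached by $D(\theta)$.

**Procedure Lift$(J,N,y)$**

- **Input:** $J$, $N$ and a chart $y$ in $d$ variables.
- **Output:** A list of charts in $d+|J|+r$ variables.

**Step 1.** Form the coordinates $D_1(\theta),\dots,D_e(\theta)$ of $D$ as rational functions. If a matrix to be inverted is identically singular, return the empty list. Put $\delta=\sigma_0/(8Ke)$.

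**Step 2.** Apply Proposition 1 to the following polynomials, omitting those that vanish identically:

- the variables $\omega_j$ and $\lambda_s$, and the denominator of $y$;
- the numerators and denominators of the leading principal minors of the $Y_j$;
- the numerators and denominators of $D_a(\theta)-i\delta$, for $a\le e$ and all integers $i$ with $|i\delta|\le K+1$.

Retain the sample points that are admissible.

**Step 3.** For each retained point $\hat\theta$, use Proposition 2 and (12) to compute a rational $\tilde U$ with $\|\tilde U-U(\hat\theta)\|\le\sigma_0/2$.

**Step 4.** For each $\tilde U$ such that $E'(\tilde U;D(\theta))$ is not identically singular, compute the terms $u_t(\theta)$ of (14) at $(\tilde U,D(\theta))$. Output the chart

$$\theta\longmapsto\mathcal R_\theta\Big(\tilde U+\sum_{t=1}^{2N}u_t(\theta)\Big). \tag{15}$$

**Proposition 7.** *For bounded $d$, Procedure Lift runs in time polynomial in $L$, $N$ and the size of $y$. If some value of $y$ is $\kappa$-adjacent to a $(J,N)$-center $x$, then some output chart takes a value at distance less than $2^{-N}$ from $x$.*

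*Proof.* Step 1 consists of a bounded number of stages of matrix arithmetic over rational functions. In Step 2, the numbers $e$, $K$ and $1/\delta$ are polynomial in $m+r$. There are thus polynomially many sample points, each of polynomial size.

In Step 3, Proposition 2 applies with starting point $y(\hat\theta')$ and modulus $2\hat\lambda_1$. Its lower bound on $A_j(x(\hat\theta))$ shows that polynomially many bits of $x(\hat\theta)$ suffice to evaluate (12) to the required accuracy.

In Step 4, write the entries of $\xi$ and $Q$ as integer polynomials over one denominator $\Delta$. Suppose the numerators have degree at most $d_0$ and coefficient $\ell_1$-norm at most $\Lambda$. Then $u_t$ has denominator $\Delta^{2t-1}$. Its numerators have degree at most $(2t-1)d_0$ and coefficient norm at most $(4e_0^2)^{t-1}\Lambda^{2t-1}$, where $e_0=2\dim\mathbb M$. The recursion therefore takes polynomial time.

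Now let $x$ be as stated, and let $\theta^*$ be the corresponding good parameter. Choose an admissible $\theta^\circ$ near $\theta^*$ at which none of the polynomials of Step 2 vanishes, and such that $|D_a(\theta^\circ)-D_a^*|\le\delta$ for all $a$. Some sample point $\hat\theta$ gives these polynomials the same signs as $\theta^\circ$. In particular, $\hat\theta$ is admissible.

Each $D_a$ is either constant, or lies between the same two consecutive grid values at $\hat\theta$ and at $\theta^\circ$. Hence

$$\|D(\hat\theta)-D^*\|\le2\delta e=\sigma_0/(4K).$$

Apply Proposition 6(ii) at $(U^*,D(\hat\theta))$. It gives a solution $\hat U$ of (11), with data $D(\hat\theta)$, such that $\|\hat U-U^*\|\le\sigma_0/2$. By Proposition 5 and Proposition 6(i), this solution is $U(\hat\theta)$. The corresponding point from Step 3 therefore satisfies

$$\|\tilde U-U^*\|\le\sigma_0\le1/(4K).$$

Apply Proposition 6(ii) once more, at $(\tilde U,D^*)$. By uniqueness, the series sums to $U^*-\tilde U$. Its tail after $2N$ terms has norm at most $2^{1-2N}K\sigma_0<4^{-N}$.

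By (4) and (10), the map $\mathcal R_{\theta^*}$ is Lipschitz with constant $\lambda_1^{-1/2}\le2^N$. It sends $U^*$ to $x$. Thus the value of formula (15) at $\theta^*$ is at distance less than $2^{-N}$ from $x$. The formula is continuous near $\theta^*$, so the same holds at a nearby point where the stored denominator of the chart is nonzero. ∎

## 4. The algorithm

The charts are built recursively. In the procedure below, $N'$ is the number from Remark 1.

**Procedure Cover$(J,N)$**

**Step 1.** If $|J|=2$, consider both orderings $J=\{j,l\}$ and all $i=0,\dots,2N$. Compute within $2^{-N'}$ the maximizer of

$$2^ih_j+h_l+\sum_s\log q_s. \tag{16}$$

Let $\mathcal Y$ be the list of these rational points, viewed as constant charts.

**Step 2.** If $|J|\ge3$, let $\mathcal Y$ be the union of the lists Cover$(J\setminus\{l\},N')$ over $l\in J$.

**Step 3.** Return the union of the lists Lift$(J,N,y)$ over $y\in\mathcal Y$.

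**Proposition 8.** *Assume (H). Procedure Cover runs in time polynomial in $L$ and $N$, and its charts have at most $p(p+r)$ variables. Every $(J,N)$-center is at distance less than $2^{-N}$ from a value of one of these charts.*

*Proof.* By (1), the function (16) has the form required in Proposition 2. The term $\log q_1$ makes it $(2/R^2)$-strongly concave. The recursion has fewer than $p$ levels. Each level adds at most $p+r$ variables and, by Proposition 7, increases the total size polynomially. This proves the first assertion.

For the second, we use induction on $|J|$. Let $x$ be a $(J,N)$-center with $w_l=1$.

If $J=\{j,l\}$, choose $i\in\{0,\dots,2N\}$ with $w_j\le2^i<2w_j$, and put $u=t=w_j/2^i$. Then (7) is $t$ times (16). So the point $y$ of Proposition 4(a) is within $2^{-N'}$ of a member of $\mathcal Y$.

If $|J|\ge3$, the point $y$ of Proposition 4(b) is a $(J\setminus\{l\},N')$-center by Remark 1. By induction, it is within $2^{-N'}$ of a value of a chart in $\mathcal Y$.

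In both cases, Remark 1 shows that a chart in $\mathcal Y$ has a value $\kappa$-adjacent to $x$. Proposition 7 completes the induction. ∎

*Proof of Theorem 1(i).* Choose $b$ with $2^{-b}\le\varepsilon/2$, and take $N$ from Proposition 3. The centers $x$ provided there satisfy $q_s(x)\ge2^{-N}$ and $A_j(x)\succeq2^{-N}I$. We can therefore compute $N_2={\rm poly}\ge N$ such that every $\tilde x$ within $2^{-N_2}$ of such a center is strictly feasible and satisfies $f(\tilde x)\ge(1-\varepsilon/2)f(x)$. By Proposition 8, Cover$(J_0,N_2)$ is the required list. ∎

What remains is a search in a fixed number of variables.

**Algorithm RC (rational charts)**

**Initialization step.** Compute $\varepsilon'=\varepsilon2^{-{\rm poly}(L)}$ such that

$$\varphi((1-\varepsilon')f(z))\ge\Phi(z)-\varepsilon/2\qquad(z\in X).$$

Build the list of Theorem 1(i) for $\varepsilon'$. Take a bound $\alpha=2^{{\rm poly}(L)}>\max_C|\Phi|$, and put $\beta=\tau=-\alpha$.

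**Step 1. (Testing)** For each listed chart $\pi$, use Proposition 1 to decide the system

$$q_s(\pi(\theta))>0\ \ (s\le r),\qquad A_j(\pi(\theta))\succ0\ \ (j\le p),\qquad\Phi(\pi(\theta))>\tau. \tag{17}$$

Positive definiteness is expressed by leading principal minors.

**Step 2. (Updating)** If one of the systems is solvable, take a rational solution $\theta$, and set $\hat x=\pi(\theta)$ and $\beta=\tau$. Otherwise set $\alpha=\tau$.

**Step 3. (Stopping)** If $\alpha-\beta\le\varepsilon/2$, return $\hat x$. Otherwise set $\tau=(\alpha+\beta)/2$ and go to Step 1.

*Proof of Theorem 1(ii).* The number $\varepsilon'$ exists because $f(X)$ lies in a box $[0,2^{\rm poly}]^p$, on which $\varphi$ has Lipschitz constant $2^{\rm poly}$. Apply part (i) to a maximizer of $\Phi$. By the monotonicity of $\varphi$, some chart takes a strictly feasible value $x$ with $\Phi(x)\ge\max_X\Phi-\varepsilon/2$.

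The first test therefore succeeds. From then on, $\Phi(\hat x)>\beta$ and $\alpha\ge\Phi(x)$. At termination,

$$\Phi(\hat x)>\alpha-\varepsilon/2\ge\max_X\Phi-\varepsilon.$$

There are polynomially many iterations and charts. Each system (17) has polynomial size and a bounded number of variables. Hence the total time is polynomial. ∎

## 5. Application to optimization over the efficient set

Let $X_E$ be the set of $x\in X$ for which no $z\in X$ satisfies $f(z)\ge f(x)$ and $f(z)\ne f(x)$. We now turn to

$$\sup\ F(x)\quad\text{s.t. }x\in X_E, \tag{P$_E$}$$

where $F$ is any polynomial with rational coefficients, given as a list of monomials and counted in $L$. See [13, 23] for background on such problems. In contrast with [22], the objective need not be monotone in the criteria, or a function of the criteria at all.

**Theorem 2.** *Fix $p$ and $r$. Assume (H), and assume that every $\mathcal A_j$ is injective, that is, every $h_j$ is strictly concave. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can compute a rational $\hat x\in X$ with*

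$$\operatorname{dist}(\hat x,X_E)\le\varepsilon,\qquad F(\hat x)\ge\sup_{X_E}F-\varepsilon.$$

*Proof.* We have $-\nabla^2h_j(x)[d,d]=\|A_j(x)^{-1/2}(\mathcal A_jd)A_j(x)^{-1/2}\|^2$. By injectivity, we can compute $\gamma=2^{-{\rm poly}(L)}$ such that each $h_j$ is $\gamma$-strongly concave on its domain in $C$. Put $\zeta=\gamma\varepsilon^2/(4R+2)$.

Say that a strictly feasible point $z$ *passes the test* if there are vectors $w$ and $\lambda$ with positive entries such that

$$\sum_jw_j>1,\qquad\Big\|\sum_jw_j\nabla h_j(z)+\sum_s\lambda_s\nabla q_s(z)\Big\|^2<\zeta^2,\qquad\sum_s\lambda_sq_s(z)<\zeta. \tag{18}$$

We first show that such a point is near $X_E$. Let $z_w$ maximize $\prod_jf_j^{w_j}$ over $X$. It is efficient, and all $f_j(z_w)>0$. Strong concavity of $\sum_jw_jh_j$ and concavity of the $q_s$ give

$$\frac\gamma2\|z_w-z\|^2\le\Big\langle\sum_jw_j\nabla h_j(z),z_w-z\Big\rangle\le2R\zeta+\sum_s\lambda_s\big(q_s(z)-q_s(z_w)\big)\le(2R+1)\zeta.$$

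Hence $\|z_w-z\|\le\varepsilon$.

Conversely, let $z\in X_E$, and let $x$ be the center given by Proposition 3 for a precision $b$. We claim that

$$\|x-z\|^2\le8\cdot2^{-b}/\gamma. \tag{19}$$

Let $z'=(x+z)/2$. If $f_j(z)=0$, then $f_j(z')>f_j(z)$. If $f_j(z)>0$, then

$$h_j(z')\ge h_j(z)+\tfrac12\log(1-2^{-b})+\tfrac\gamma8\|x-z\|^2\ge h_j(z)-2^{-b}+\tfrac\gamma8\|x-z\|^2.$$

If (19) failed, $z'$ would thus dominate $z$. This proves the claim.

Choose $b={\rm poly}$ so that $2^{-b}\le\zeta/2$ and so that (19) implies $|F(x)-F(z)|\le\varepsilon/8$. The multipliers of $x$ satisfy

$$\sum_jw_j\ge2,\qquad w_j\le4^N,\qquad\lambda_s\le2^N,\qquad\sum_s\lambda_sq_s(x)\le\zeta/2,$$

and they satisfy (3) exactly. Also $A_j(x)\succeq2^{-N}I$. We can therefore compute $N_2={\rm poly}\ge N$ such that every point within $2^{-N_2}$ of $x$ is strictly feasible, passes the test with the same multipliers, and has $F$-value within $\varepsilon/8$ of $F(x)$.

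Take $z\in X_E$ with $F(z)\ge\sup_{X_E}F-\varepsilon/4$. By Proposition 8, a chart of Cover$(J_0,N_2)$ has a value that passes the test and has $F$-value at least $\sup_{X_E}F-\varepsilon/2$.

Now run the bisection of Algorithm RC on this list. Use $F$ in place of $\Phi$, and append (18), with $z=\pi(\theta)$, to (17). This adds only the $p+r$ variables $w$ and $\lambda$, and all inequalities remain strict. The returned point has both required properties. ∎

## 6. Examples on the role of the assumptions

Each example relaxes one assumption. In each of the resulting classes, an algorithm as in Theorem 1(ii) would imply P = NP.

**Example 1 (many constraints, or failure of (H)).** Pardalos and Vavasis [21] proved that minimizing a concave quadratic function with one negative eigenvalue over a polytope is NP-hard. The optimal value is attained at a vertex, so it can be recovered from an approximation with polynomially many bits. We may pass to the affine hull of the polytope and enclose the polytope in a ball.

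The negative of the objective can be written as $g_0+g_1g_2$, with all three functions affine and $g_1,g_2$ positive on the ball. So $r$ cannot be unbounded, even for $p=2$.

Alternatively, let $C$ be the ball, let $A_3$ be the diagonal matrix of slacks of the polytope, and let $\varphi$ ignore its third argument. This shows that (H) cannot be omitted, even for $p=3$ and $r=1$.

**Example 2 (many products).** We use a construction of Nesterov [17]. For a graph with $v$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$, put

$$S(x,y)=\sum_{ij\in\mathcal E}y_{ij}x_ix_j.$$

The Motzkin–Straus theorem [16] states that the maximum of $\sum_{ij\in\mathcal E}u_iu_j$ over the standard simplex is $(1-1/\omega)/2$. Maximizing first in $y$, we find that on the unit ball

$$\max S=-\min S=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

Distinct clique numbers give values more than $1/(8v^2)$ apart.

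Let $\ell_1,\dots,\ell_k$, with $k=4|\mathcal E|$, be the forms $\pm y_{ij}\pm x_i\pm x_j$ having an even number of minus signs. Then $\sum_i\ell_i=0$ and $\sum_i\ell_i^3=24S$, and $|\ell_i|<2$ on the ball. Thus

$$-6\sum_i\ell_i^2+\sum_i(2+\ell_i)^3=8k+24S.$$

The left side has the form (GCMP), with positive affine factors. So $p$ cannot be unbounded, even when $X$ is a ball.

**Example 3 (minimization).** The generalized convex multiplicative problem [14] minimizes a convex function plus a product of positive convex factors. Use the forms of Example 2, and put $\delta=1/(100k^4v^2)$. Newton's identities give, on the unit ball,

$$\frac{\delta^2}2\sum_i\ell_i^2+\prod_i(1+\delta\ell_i)=1+8\delta^3S+\varrho,\qquad|\varrho|\le(2k\delta)^4=\frac{8\delta^3}{50v^2}.$$

Knowing the minimum within $8\delta^3/(50v^2)$ therefore determines $\omega$. Minimizing a convex quadratic plus one product of positive affine factors over a ball is thus NP-hard. The corresponding concave maximization problem is polynomial by Corollary 1(a).

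**Example 4 (a quartic term).** Let $X$ be a ball, and let there be one product of two positive affine factors. We show that the problem is hard if $g_0$ may be a quartic polynomial that is concave on $X$. The construction uses a version of Nesterov's Chebyshev–Rosenbrock function [12] with graded weights.

For a graph on $v$ vertices put $P(u)=\sum_{ij\in\mathcal E}u_iu_j$. Its minimum $P^*\le0$ over $[-1,1]^v$ is an integer that determines the maximum cut. Let $b$ be the least integer with $2^b\ge32v^2$, and put $n=bv$ and $R=n+1$. Let $X$ be the ball of radius $R$ in the variables $x_0,\dots,x_n$. With $T(s)=2s^2-1$, define

$$W(x)=\sum_{i=1}^na^i\big(x_i-T(x_{i-1})\big)^2+\tau P(x_b,x_{2b},\dots,x_{vb}),$$

where

$$a=\frac1{128R^2},\qquad e_0=\frac{(4R+3)^{-n}}{4v^2(R+1)},\qquad\tau=\frac{a^ne_0^2}{v^2R^2}.$$

Put $g_1=g_2=x_0+2R$ and $g_0=-W-g_1g_2$, so that the objective is $-W$.

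On $X$, the second derivative of $(x_i-T(x_{i-1}))^2$ in direction $d$ is

$$2(d_i-4x_{i-1}d_{i-1})^2-8(x_i-T(x_{i-1}))d_{i-1}^2\ge d_i^2-64R^2d_{i-1}^2.$$

The Hessian of $P$ has operator norm at most $v$. Summing gives $-\nabla^2g_0\succeq(a^n/2-\tau v)I\succeq0$ on $X$, so $g_0$ is concave there.

We claim that $|\min_XW/\tau-P^*|\le1/4$.

For the upper bound, let $((-1)^{s_i})_i$, with $s_i\in\{0,1\}$, minimize $P$. Put $\vartheta=\pi\sum_is_i2^{-bi}$ and $x_i=\cos(2^i\vartheta)$. Then $x\in X$, $x_i=T(x_{i-1})$, and $|x_{bi}-(-1)^{s_i}|\le2\pi2^{-b}$. Hence $W(x)\le\tau(P^*+1/4)$.

For the lower bound, take $x\in X$ and put $e=\max_i|x_i-T(x_{i-1})|$. If $e>e_0$, then

$$W(x)\ge a^ne_0^2-\tau v^2R^2=0\ge\tau P^*.$$

Otherwise let $\bar x_0=x_0$ and $\bar x_i=T(\bar x_{i-1})$. Induction gives $|x_i-\bar x_i|\le(4R+3)^ie\le1$. So the values of $P$ at $x$ and at $\bar x$ differ by at most $1/4$. Either all $\bar x_i$ lie in $[-1,1]$, or $\bar x_i>1$ for all $i\ge1$. In both cases the value of $P$ at $\bar x$ is at least $P^*$. Thus $W(x)\ge\tau(P^*-1/4)$, and the claim follows.

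## 7. Conclusion

For a fixed number of determinantal criteria and convex quadratic constraints, under (H) and strict feasibility, every outcome is dominated up to a factor $1-\varepsilon$ by a feasible value of one of polynomially many rational maps. These maps have a fixed number of variables, and size polynomial in $L$ and $\log(1/\varepsilon)$. This gives polynomial time global optimization for the generalized multiplicative problems of Corollary 1, whatever the number of factors. For strictly log-concave criteria, it also gives polynomial time optimization over the efficient set.

The result is a complexity bound. The degree of the polynomial is large and grows with $p$ and $r$, and we have not implemented the algorithm. Whether such charts can accelerate outcome space branch and bound in practice remains open.
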